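# The error bound for sequentially trained classifiers: a correction and an elementary proof by thinning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The stopping rule of Fu, Dougherty, Mallick and Carroll (2005) rests on an asymptotic upper confidence bound for the misclassification probability of a sequentially trained classifier. They assume that this probability decreases, up to a fixed lag, to a positive limit, and they argue through the martingale central limit theorem.

**Results:** Their theorem is false as printed. The variance estimate needs a square root, and even then the coverage need not converge to the nominal level. Under their assumptions, we prove that the corrected bound has asymptotic coverage at least the nominal level. The proof deletes a few errors at random so that those left form independent Bernoulli trials, and the only central limit theorem it uses is that of de Moivre and Laplace. When the limiting error is a constant in $(0,1)$, we also determine exactly when the coverage converges to the nominal level. Like the original theorem, all results concern deterministic sample sizes tending to infinity.

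## 1 INTRODUCTION

Suppose that each new subject in a study is first classified and then added to the training sample. The record of mistakes carries information about the error of the current classifier, and Fu *et al.* (2005) used it to decide when recruitment may end. The difficulty is that the mistakes are dependent and have changing probabilities, because the classifier changes at every step. Fu *et al.* handled this with the martingale central limit theorem (see Hall and Heyde, 1980), and theirs is the only argument for the bound known to us. Related sequential procedures are studied by Potgieter (2013) and Halsey *et al.* (2018), works that we know only from their abstracts. For finite-sample error bounds based on online mistakes, see Cesa-Bianchi *et al.* (2004).

We show that the assumptions allow the dependence to be removed directly. The error probability never falls below its limit, so mistakes can be discarded at random until their rate equals that limit exactly. The number kept is then binomial, and the number discarded has negligible fluctuations about its conditional means.

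This device is borrowed. Random thinning was developed for simulating point processes by Lewis and Shedler (1979) and Ogata (1981). Our construction is the discrete-time form of the thinned residuals of Schoenberg (2003), in which a process is thinned down to the infimum of its conditional intensity. Serfling (1975) reduced dependent indicators to independent ones for the purpose of Poisson approximation. Our contribution is the use of these ideas for the present bound, together with the correction of its statement.

## 2 CONFIDENCE BOUND FOR THE SEQUENTIAL PROCEDURE

Let $\mathcal F_i$ be the $\sigma$-field generated by the initial sample and the first $i$ subjects. Let $Q_i$ equal 1 if subject $i$ is misclassified and 0 otherwise, and put $\pi_i=P(Q_i=1\mid\mathcal F_{i-1})$. We use only that $(\mathcal F_i)$ is increasing and that $Q_i$ is an $\mathcal F_i$-measurable indicator. The assumptions of Fu *et al.* are as follows.

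1. There is an integer $p_0\ge1$ such that $\pi_j\le\pi_i$ almost surely whenever $j\ge i+p_0$.
2. The limit $\pi_\infty$ of $\pi_i$ is a positive constant.

Assumption (1) gives $\limsup_j\pi_j\le\pi_i$ for every $i$. Hence the limit exists almost surely and equals $\inf_i\pi_i$. Fu *et al.* treat it as non-random in their Section 3 and Appendix. Random limits are covered by Proposition 2 below.

Write

$$
\bar Q_N=\frac1N\sum_{i=1}^N Q_i,\qquad
\bar\pi_N=\frac1N\sum_{i=1}^N\pi_i,\qquad
\hat\kappa_N=\frac1N\sum_{i=1}^N\bar Q_i(1-\bar Q_i).
$$

Let $\Phi$ be the standard normal distribution function. Fix $0<\alpha<1$, and set $z=\Phi^{-1}(1-\alpha)$ and $\sigma=\sqrt{\pi_\infty(1-\pi_\infty)}$. The published theorem asserts that

$$
P\left(\pi_N\le\bar Q_N+z\hat\kappa_N/\sqrt N\right)\to1-\alpha. \tag{$*$}
$$

This literal statement cannot be proved: Section 4 gives a counterexample for every $\alpha$. To state the correct version, define

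$$
U_N=\bar Q_N+z\sqrt{\hat\kappa_N/N},\qquad
\Delta_N=\sqrt N\,(\bar\pi_N-\pi_N).
$$

**THEOREM.** *Under Assumptions (1) and (2), the following hold as $N\to\infty$.*

*(a) $\liminf P(\pi_N\le U_N)\ge1-\alpha$.*

*(b) If $\pi_\infty<1$, then $P(\bar\pi_N\le U_N)\to1-\alpha$. If also $\Delta_N\to0$ in probability, then $P(\pi_N\le U_N)\to1-\alpha$.*

*(c) For the printed bound $\bar Q_N+z\hat\kappa_N/\sqrt N$, parts (a) and (b) hold with $\Phi(z\sigma)$ in place of $1-\alpha$.*

The complete proof is in Appendix A.1. Part (a) is the conservative guarantee that motivates stopping once $U_N$ falls below a chosen threshold.

## 3 COVERAGE WITH LARGE SAMPLES

Two complements show that no strength has been given up for the sake of a short proof. Neither is needed for the theorem. The first says that the condition on $\Delta_N$ in part (b) cannot be weakened.

**PROPOSITION 1.** *Assume (1), (2) and $\pi_\infty<1$. If $P(\pi_N\le U_N)\to1-\alpha$ for some $\alpha\in(0,1)$, then $\Delta_N\to0$ in probability.*

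The second allows the limiting error to depend on the training sequence.

**PROPOSITION 2.** *Assume (1), and let $\pi_\infty$ be random with $\pi_\infty>0$ almost surely. Then part (a) of the theorem holds. Part (b) holds if also $\pi_\infty<1$ almost surely.*

They are proved in Appendices A.2 and A.3.

### REMARKS

1. The missing root matters. Since $\sigma\le1/2$, the limit $\Phi(z\sigma)$ in part (c) is below $0.80$ when the nominal level is $0.95$. The root is lost where Fu *et al.* standardize $\sqrt N(\bar Q_N-\bar\pi_N)$ by $\kappa_N=N^{-1}\sum_{i\le N}\pi_i(1-\pi_i)$, which is a variance.
2. Their argument also asserts that $P(\hat\kappa_N\ge\kappa_N)\to1$. This can fail: if $\pi_i\equiv1/2$, then $\hat\kappa_N<1/4=\kappa_N$ always, since $\bar Q_1(1-\bar Q_1)=0$. Consistency of $\hat\kappa_N$ is all that is needed.
3. Neither $(*)$ nor our theorem concerns a data-dependent $N$. We make no claim about coverage at the stopping time itself.

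## 4 APPLICATION TO THRESHOLD CLASSIFIERS

Let subjects be independent. Each has a feature $g_i$ uniform on $(0,1)$ and a binary label, independent of $g_i$, that equals 1 with probability $1/4$. At step $i$, predict 1 exactly when $g_i<t_i$, for a prescribed $t_i\in[0,1]$. Then $\pi_i=1/4+t_i/2$. Both examples below satisfy Assumptions (1) and (2), with $p_0=1$, $\pi_\infty=1/4$ and $\sigma=\sqrt3/4$.

### 4.1 Example 1: a fixed classifier

Take $t_i=0$, so that $\Delta_N=0$. By part (c), the probability in $(*)$ tends to $\Phi(z\sqrt3/4)$. This differs from $1-\alpha$ unless $\alpha=1/2$, and is about $0.76$ for $\alpha=0.05$. Thus the square root is needed.

### 4.2 Example 2: a slowly improving classifier

Take $t_i=1/(2\sqrt i)$. Then

$$
\Delta_N=\frac14\left(N^{-1/2}\sum_{i=1}^N i^{-1/2}-1\right)\to\frac14 .
$$

By (A.3) below, $P(\pi_N\le U_N)\to\Phi(z+1/\sqrt3)>1-\alpha$. Thus even the corrected bound need not have limiting coverage $1-\alpha$. At $\alpha=1/2$ the printed and corrected bounds coincide, so $(*)$ fails at that level too.

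## 5 CONCLUSION

We have proved the corrected theorem of Fu *et al.* under their assumptions. The argument is simpler in three respects: (1) the martingale central limit theorem and the verification of its hypotheses are replaced by one thinning and one second-moment bound; (2) the comparison of $\hat\kappa_N$ with $\kappa_N$ is replaced by a single Lipschitz estimate; and (3) the lag $p_0$ is handled by a pathwise inequality.

One could also repair the original argument by citing the martingale theorem with the right normalization, but the treatment of dependence would then remain inside that theorem. Here it is carried out in full. The normal approximation that we do cite cannot be avoided, since for constant $\pi_i$ part (b), taken over all $\alpha$, is the studentized de Moivre–Laplace theorem.

## REFERENCES

Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2004) On the generalization ability of on-line learning algorithms. *IEEE Trans. Inform. Theory*, **50**, 2050–2057.

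Feller, W. (1968) *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd edn. Wiley, New York.

Fu, W.J., Dougherty, E.R., Mallick, B. and Carroll, R.J. (2005) How many samples are needed to build a classifier: a general sequential approach. *Bioinformatics*, **21**, 63–70.

Hall, P. and Heyde, C.C. (1980) *Martingale Limit Theory and Its Application*. Academic Press, New York.

Halsey, C., Kanfer, F. and Millard, S. (2018) Article mas180445. *Model Assisted Statistics and Applications*, special issue on the SAS Global Forum 2018.

Lewis, P.A.W. and Shedler, G.S. (1979) Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.*, **26**, 403–413.

Ogata, Y. (1981) On Lewis' simulation method for point processes. *IEEE Trans. Inform. Theory*, **27**, 23–31.

Potgieter, R. (2013) Minimum sample size for estimating the Bayes error at a predetermined level. MSc dissertation, University of Pretoria.

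Schoenberg, F.P. (2003) Multidimensional residual analysis of point process models for earthquake occurrences. *J. Am. Stat. Assoc.*, **98**, 789–795.

Serfling, R.J. (1975) A general Poisson approximation theorem. *Ann. Probab.*, **3**, 726–731.

## A APPENDIX

Besides bounded convergence and Slutsky's lemma, the proof of the theorem uses two facts.

The first is the de Moivre–Laplace theorem (Feller, 1968, Chapter VII). If $B_1,B_2,\dots$ are independent Bernoulli$(p)$ variables with $0<p<1$, then $N^{-1/2}\sum_{i\le N}(B_i-p)\to_d\mathcal N(0,p(1-p))$.

The second is a variance bound. Let $D_i$ be indicators adapted to a filtration, and let $d_i$ be the conditional mean of $D_i$ given the past. Conditioning on the past of the later index shows that the terms $D_i-d_i$ are orthogonal, so

$$
E\Big[\sum_{i=1}^N(D_i-d_i)\Big]^2=\sum_{i=1}^N E[d_i(1-d_i)]\le\sum_{i=1}^N E d_i. \tag{A.1}
$$

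### A.1 Derivation of the confidence bound

Write $p=\pi_\infty$, so that $\pi_i\ge p>0$. If $p=1$, then $\pi_i=Q_i=1$ almost surely and both bounds hold with probability 1. So let $p<1$. Bounded convergence gives $E(\bar\pi_N-p)\to0$.

*Step 1: thinning.* On an enlarged probability space, take independent uniform variables $\xi_1,\xi_2,\dots$ on $(0,1)$, independent of all the data. Let $\mathcal G_i$ be generated by $\mathcal F_i$ and $\xi_1,\dots,\xi_i$, and put

$$
B_i=Q_i\,\mathbf 1\{\xi_i\le p/\pi_i\},\qquad W_N=N^{-1/2}\sum_{i=1}^N(B_i-p).
$$

Then $B_i$ is $\mathcal G_i$-measurable and $P(B_i=1\mid\mathcal G_{i-1})=\pi_i\cdot p/\pi_i=p$. Hence the $B_i$ are independent Bernoulli$(p)$ variables, and $W_N\to_d\mathcal N(0,\sigma^2)$. The discarded error $Q_i-B_i$ is an indicator with conditional mean $\pi_i-p$, so (A.1) gives

$$
E\big[\sqrt N(\bar Q_N-\bar\pi_N)-W_N\big]^2\le E(\bar\pi_N-p)\to0. \tag{A.2}
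$$

*Step 2: the variance estimate.* Applying (A.1) to the $Q_i$ gives $E|\bar Q_i-p|\le i^{-1/2}+E(\bar\pi_i-p)\to0$. Since $x(1-x)$ is 1-Lipschitz on $[0,1]$,

$$
E|\hat\kappa_N-\sigma^2|\le\frac1N\sum_{i=1}^N E|\bar Q_i-p|\to0 .
$$

*Step 3: coverage.* By Steps 1 and 2,

$$
V_N:=\sqrt N(U_N-\bar\pi_N)=W_N+z\sigma+o_p(1)\to_d\mathcal N(z\sigma,\sigma^2). \tag{A.3}
$$

Thus $P(V_N+r_N\ge0)\to\Phi(z)=1-\alpha$ whenever $r_N\to_p0$. Now $\pi_N\le U_N$ is the event $V_N+\Delta_N\ge0$, and

$$
\Delta_N=N^{-1/2}\sum_{i=1}^N(\pi_i-\pi_N)\ge-p_0/\sqrt N, \tag{A.4}
$$

because by Assumption (1) only the last $p_0$ terms can be negative. Taking $r_N=-p_0/\sqrt N$ proves (a). Taking $r_N=0$ and $r_N=\Delta_N$ proves (b). For the printed bound, $z\sigma$ becomes $z\sigma^2$ in (A.3), so $\Phi(z)$ becomes $\Phi(z\sigma)$. This proves (c). ∎

### A.2 Necessity of the condition for exact coverage

We prove Proposition 1. Suppose that $\Delta_N$ does not tend to 0 in probability. By (A.4), there is a $\delta>0$ such that $P(\Delta_N>\delta)>\delta$ for infinitely many $N$. Consider only these $N$. For $N\ge p_0$,

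$$
\sqrt{2N}\,\Delta_{2N}-\sqrt N\,\Delta_N=N(\pi_N-\pi_{2N})+\sum_{i=N+1}^{2N}(\pi_i-\pi_{2N})\ge-p_0 .
$$

So for large $N$, $\Delta_N>\delta$ implies $\Delta_{2N}>\delta/2$. The events

$$
\{W_{2N}+z\sigma\ge0\}\quad\text{and}\quad A_N=\{\Delta_N>\delta,\ -\delta/4<W_{2N}+z\sigma<0\}
$$

are disjoint. By (A.3), (A.4) and continuity of the normal law, each is contained in $\{V_{2N}+\Delta_{2N}\ge0\}$ up to an event of probability $o(1)$. Therefore

$$
P(\pi_{2N}\le U_{2N})\ge1-\alpha+P(A_N)-o(1).
$$

It remains to bound $P(A_N)$ away from zero. Write $\sqrt2\,W_{2N}=W_N+W_N'$, where $W_N'$ is independent of $\mathcal G_N$ and has the law of $W_N$. By Chebyshev's inequality, the $\mathcal G_N$-measurable event $\{\Delta_N>\delta,\ |W_N|\le\delta^{-1/2}\}$ has probability at least $\delta/2$. On this event, $A_N$ occurs when $W_N'$ falls in an interval determined by $W_N$, of length $\sqrt2\,\delta/4$ and contained in a fixed bounded set.

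The distribution function of $W_N'$ converges to a continuous normal one, hence uniformly. For large $N$, all such intervals therefore have probability at least some $c>0$. Thus $P(A_N)\ge c\delta/2$, and the coverage does not converge to $1-\alpha$. ∎

### A.3 Extension to a random limit

We prove Proposition 2. Step 2 and (A.4) hold unchanged when $p=\pi_\infty$ is random. In Step 1 we aim instead at the rate $\pi_m$, for a fixed $m$. For $i>m$, define $B_i$ by

$$
\begin{aligned}
B_i&=Q_i\,\mathbf 1\{\xi_i\le\pi_m/\pi_i\}&&\text{if }\pi_i\ge\pi_m,\\
1-B_i&=(1-Q_i)\,\mathbf 1\{\xi_i\le(1-\pi_m)/(1-\pi_i)\}&&\text{if }\pi_i<\pi_m.
\end{aligned}
$$

Then $P(B_i=1\mid\mathcal G_{i-1})=\pi_m$ and $P(B_i\ne Q_i\mid\mathcal G_{i-1})=|\pi_i-\pi_m|$. Given $\mathcal G_m$, these $B_i$ are independent Bernoulli$(\pi_m)$ variables.

Put $\sigma_m=\sqrt{\pi_m(1-\pi_m)}$, and let $Z$ be standard normal and independent of the data. Apply the de Moivre–Laplace theorem conditionally on $\mathcal G_m$, the case $\pi_m=1$ being trivial. This gives

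$$
V_{N,m}:=N^{-1/2}\sum_{i=m+1}^N(B_i-\pi_m)+z\sigma_m\to_d\sigma_m(Z+z).
$$

The terms $(Q_i-B_i)-(\pi_i-\pi_m)$, $i>m$, are orthogonal and have second moments at most $E|\pi_i-\pi_m|$. The first $m$ terms $Q_i-\pi_i$ contribute at most $m/\sqrt N$ to $|V_N-V_{N,m}|$. Together with Step 2, this yields

$$
\limsup_{N\to\infty}E|V_N-V_{N,m}|\le\big(E|\pi_\infty-\pi_m|\big)^{1/2}+|z|\,E|\sigma-\sigma_m| .
$$

As $m\to\infty$, the right side tends to 0 and $\sigma_m\to\sigma$ almost surely. Testing against bounded Lipschitz functions gives $V_N\to_d\sigma(Z+z)$.

If $\pi_\infty<1$ almost surely, this limit has no atom at 0 and is positive with probability $1-\alpha$. Parts (a) and (b) then follow as in Step 3.

For part (a) in general, note that $V_N=\Delta_N=0$ almost surely on $\{\pi_\infty=1\}$. For any $\eta>0$ and all large $N$, (A.4) therefore gives

$$
P(\pi_N\le U_N)\ge P(\pi_\infty=1)+P(V_N>\eta).
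$$

Letting $N\to\infty$ and then $\eta\downarrow0$, we obtain

$$
\liminf P(\pi_N\le U_N)\ge P(\pi_\infty=1)+(1-\alpha)P(\pi_\infty<1)\ge1-\alpha. \qquad ∎
$$
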